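# Varying Susceptibility to Persuasion on a Budget: Relative-Error and Simultaneous Guarantees with Polylogarithmic Overspending

Claude

*Autonomous unpublished manuscript*

## Abstract

Abebe, Kleinberg, Parkes and Tsourakakis proposed steering opinions in a network by changing how strongly agents resist persuasion. Under a budget their problem is NP-hard and neither submodular nor supermodular, and they left its approximability open. We study the following question:

> How much extra budget does an efficient algorithm need in order to match the best affordable intervention up to a factor $1+\varepsilon$?

For $n$ agents with resistances at least $\ell>0$, a factor $O(\varepsilon^{-1}\log\frac{2n}{\varepsilon\ell})$ in the budget suffices to come within $1+\varepsilon$ of the minimum sum of opinions. The algorithm is deterministic and runs in polynomial time. It allows directed weighted networks and a broad class of separable costs, including the number of targeted agents and the total change in resistance. For maximization, the guarantee applies to the shortfall from the sum $n$. Assuming the Unique Games Conjecture and P ≠ NP, no constant factor in the budget yields even an $n^{1-\eta}$-approximation for minimization, for any fixed $\eta>0$.

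With a factor $O(\varepsilon^{-3}\log^3\frac{2n}{\varepsilon\ell})$ in the budget, we compute a single intervention that is $(1+\varepsilon)$-optimal for every symmetric norm of the opinion vector at once. Above a small floor on opinions, it also approximately dominates every affordable intervention, both quantile by quantile and individually for all but $\varepsilon n$ agents.

## 1 Introduction

A campaign can change what a population believes without changing anyone's innate opinion. It can make some people hold their views more firmly and make others listen more. Abebe et al. [1] formalized such interventions in the Friedkin–Johnsen model [7], where each agent has an innate opinion and a *resistance* to its neighbors.

When every agent may be targeted, an optimal intervention can be found in polynomial time [2, 4]. Budgets make the problem harder. Abebe et al. proved NP-hardness when at most $k$ agents may be targeted, gave a greedy heuristic, and asked for an approximation algorithm. The question is repeated in the journal version [2]. They also proposed a budget on the total change in resistance, which was later shown to be NP-hard as well [3]. We know of no published approximation guarantee for either version.

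Think of an opinion as the strength of belief in a rumor. A good campaign may remove almost all of this belief, and an error proportional to the population would then swamp the optimum. We therefore want relative error. A planner may also care about the median, the worst case, or the number of believers, rather than the sum.

> **Problem 1.** Given a network, innate opinions, initial resistances and a budget $B$, efficiently find an intervention of cost not much more than $B$ whose equilibrium is within a factor $1+\varepsilon$ of anything achievable at cost $B$.

**The Present Work.** Let $\ell>0$ be the smallest permitted resistance. Our algorithms work on arbitrary networks, for the separable costs of Definition 2.

1. *The sum of opinions* (Theorem 8). At cost $O(B\varepsilon^{-1}\log\frac{2n}{\varepsilon\ell})$, we obtain a sum at most $1+\varepsilon$ times the minimum for budget $B$. This gives a bicriteria answer to the question of [1] for both kinds of budget.
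2. *Individual targets* (Theorem 11). Give each agent a target opinion of at least $\rho>0$. At cost $O(B\varepsilon^{-2}\log^3\frac{2n}{\varepsilon\rho})$, we meet the targets up to a factor $1+\varepsilon$, with at most $1+\varepsilon$ times the optimal number of exceptions.
3. *Many objectives at once* (Theorem 12). One intervention of cost $O(B\varepsilon^{-3}\log^3\frac{2n}{\varepsilon\rho})$ approximately dominates every intervention of cost $B$, at all opinion levels above $\rho$.
4. *Overspending is necessary* (Theorem 14 and Example 15). Under the Unique Games Conjecture and P ≠ NP, no constant factor in the budget gives an $n^{1-\eta}$-approximation of the minimum sum, even on simple undirected graphs with $\ell\ge 1/n$. The guarantee in item 3 needs a factor $\Omega(\log n)$ unconditionally when $\rho=n^{-2}$.

The difficulty is that the two kinds of change interact differently. Raising resistances resembles a covering problem, while lowering one resistance may be useless until several others are lowered too. Which change helps at an agent depends on the rest of the intervention.

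We handle this by sweeping through the range of opinion values. At each moment of the sweep we face a problem about random walks with only two outcomes, and we ensure that no single change can affect many of the bad walks relative to its price. Integrating over the sweep gives a lower bound against all affordable interventions together.

## 2 Model

There are $n$ agents, a row-stochastic matrix $P$, and innate opinions $s\in[0,1]^n$. Agent $i$ has an initial resistance $\alpha_i^0$ in a permitted range $[\ell_i,u_i]\subseteq(0,1]$. Put $\ell=\min_i\ell_i$. An *intervention* is a vector $\alpha\in\prod_i[\ell_i,u_i]$. Its equilibrium $z(\alpha)$ is the unique solution of

$$z_i=\alpha_is_i+(1-\alpha_i)(Pz)_i ,$$

and we write $f(\alpha)=\sum_i z_i(\alpha)$.

Equivalently [1, 8], consider a walk that stops at its current agent $j$ with probability $\alpha_j$ and otherwise moves according to $P$. Then $z_i(\alpha)$ is the expected innate opinion at the endpoint of the walk from $i$.

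**Definition 2.** The *cost* of $\alpha$ is $c(\alpha)=\sum_ic_i(\alpha_i)$, where $c_i\ge0$ and $c_i(\alpha^0_i)=0$. We assume that for each rational $x>0$ the set

$$I_i(x)=\{a\in[\ell_i,u_i]:c_i(a)\le x\}$$

is a closed interval with rational endpoints computable in polynomial time. Given $B>0$, an intervention $\beta$ is *affordable* if $c(\beta)\le B$. We write $\mathrm{OPT}$ for the minimum of $f$ over affordable interventions.

The number of changed agents and the total change $\|\alpha-\alpha^0\|_1$ are both costs of this kind. So are their versions with different prices for different agents and directions. In the *standard setting* of [1], $P$ is the random walk on a simple undirected graph, all ranges are equal, and at most $k$ agents may be changed.

All inputs are rational, logarithms are to base 2, and $\varepsilon\in(0,1]$. All our algorithms are deterministic.

Extra budget does not rescue the greedy heuristic of [1], which repeatedly adds the agent of largest marginal gain.

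**Example 3.** Take a path $x,a,b,o$, attach $W$ leaves to $x$, and add $\lceil\sqrt W\rceil$ isolated edges. Innate opinions are $0$ at $o$ and at one end of each isolated edge, and $1$ elsewhere. The range is $[W^{-2},1]$. Initial resistances are $W^{-2}$ at $x$ and its leaves, and $1$ elsewhere.

A walk in the large component reaches $o$ in $O(W)$ expected steps. Lowering both $a$ and $b$ to $W^{-2}$ therefore brings that component's total opinion to $O(1)$, so $\mathrm{OPT}=O(\sqrt W)$ for $k=2$. However, a single change in that component gains at most $1/2$, while a change on an isolated edge gains nearly $1$. After $\lceil\sqrt W\rceil$ greedy steps the sum is still at least $W$.

We will use the fact that interventions can be merged without harming any agent. This is a standard property of Markov decision processes [15].

**Lemma 4.** *Given interventions $\alpha^1,\dots,\alpha^m$, one can compute in polynomial time an intervention $\alpha$ with $c(\alpha)\le\sum_jc(\alpha^j)$ and $z(\alpha)\le z(\alpha^j)$ coordinatewise for every $j$.*

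*Proof.* The map $\Phi(x)_i=\min_j\{\alpha^j_is_i+(1-\alpha_i^j)(Px)_i\}$ is a monotone contraction in the maximum norm. Let $x^*$ be its fixed point, and let $\alpha_i$ be a value $\alpha_i^j$ attaining the minimum at $x^*$. Then $z(\alpha)=x^*$, and the cost bound holds.

Since $\Phi(z(\alpha^j))\le z(\alpha^j)$, iterating $\Phi$ gives $x^*\le z(\alpha^j)$. Likewise, $x\le\Phi(x)$ implies $x\le x^*$. Thus $x^*$ is the optimum of the linear program that maximizes $\sum_ix_i$ subject to $x\le\Phi(x)$. ∎

## 3 A Sweep over Opinion Values

Our approximation results all follow from the next theorem. Write $x^+=\max(x,0)$.

**Theorem 5.** *Let $\mu$ be a probability vector on the agents, let $0<\Delta\le H\le1$, and put $K=\lceil\log(2/\Delta)\rceil$. In polynomial time one can compute an intervention $\alpha$ and a vector $y$ such that:*

*(i) $\min(z_i(\alpha),H)\le y_i\le H$ for every agent $i$;*

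*(ii) $\sum_i\mu_i\,(y_i-z_i(\beta))^+\le\Delta$ for every affordable $\beta$;*

*(iii) $c(\alpha)\le72KB\,Y/\Delta$, where $Y=\sum_i\mu_iy_i$.*

The factor $Y$ in (iii) is what yields relative error. The positive part in (ii) prevents an advantage at one agent from hiding a disadvantage at another.

### 3.1 Gates and Exits

We first recast interventions as stopping policies. Let $J=\lceil\log n\rceil$ and $b_j=2^jB/n$ for $0\le j\le J$. Write $I_i(b_j)=[a^-_{ij},a^+_{ij}]$, and put $a^\pm_{i,-1}=\alpha_i^0$.

We build a Markov chain with transition matrix $Q$. From agent $i$ it moves

- to the *terminal* of $i$, with probability $a^-_{iJ}$;
- to the *gate* $(i,j)$, with probability $a^-_{i,j-1}-a^-_{ij}$, for each $0\le j\le J$;
- to the *exit* $(i,j)$, with probability $a^+_{ij}-a^+_{i,j-1}$, for each $0\le j\le J$;
- to agent $i'$, with probability $(1-a^+_{iJ})P_{ii'}$.

From a gate or exit of $i$, it moves to agent $i'$ with probability $P_{ii'}$. It ends at a terminal. Since $a^-_{iJ}\ge\ell$, the expected number of visits to agents is at most $1/\ell$.

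Each terminal, gate or exit $v$ of agent $i$ has *value* $r_v=s_i$. A gate or exit $v$ of level $j$ has *price* $\pi_v=b_j$. We write $\pi(S)=\sum_{v\in S}\pi_v$.

A *policy* $q$ stops the chain with probability $q_v$ at each visit to a gate or exit $v$. It always stops at terminals and never at agents. It induces the intervention

$$\alpha_i(q)=a^-_{iJ}+\sum_{v\text{ gate or exit of }i}Q_{iv}\,q_v ,$$

and the expected value at which it stops, starting from $i$, is $z_i(\alpha(q))$. The *default* policy stops at all gates and at no exits. It induces $\alpha^0$.

**Lemma 6.** *If $q$ differs from the default only on $S$, then $c(\alpha(q))\le\pi(S)$. Conversely, every affordable $\beta$ is induced by a policy that differs from the default only on a set $T$ with $\pi(T)\le6B$.*

*Proof.* If $S$ contains no state of agent $i$, then $i$ is unchanged. Otherwise, let $j$ be the highest level of such a state. Then $\alpha_i(q)\in I_i(b_j)$, so agent $i$ costs at most $b_j$.

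For the converse, let $j$ be least with $\beta_i\in I_i(b_j)$. It exists because $b_J\ge B$, and it satisfies $b_j\le B/n+2c_i(\beta_i)$. We obtain $\beta_i$ by adjusting only the gates, or only the exits, of levels $0,\dots,j$. Their total price is at most $2b_j$. Summing over agents gives at most $2B+4B$. ∎

### 3.2 The Algorithm

A parameter $\theta$ runs from $\theta_0=2^{-K}$ to $1$. The algorithm maintains:

- a nondecreasing *height* $U_v$ for every state $v$;
- a growing set $S$ of purchased gates and exits;
- a number $p_v\in(0,1]$ for each gate, with the convention $p_v=1$ at terminals.

A terminal, gate or exit $v$ is *ripe* if $U_v\ge r_v$. An agent $i$ is *active* if $U_i<H$. The *safe* states are the ripe terminals, the ripe gates, and the exits in $S$.

A *probe* follows the chain. At a safe state it stops and is *saved*. At an unripe gate or terminal $v$, it stops and is *lost* with probability $p_v$. Otherwise it continues. Let $d_v$ be the probability that a probe starting at $v$ is lost.

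Release probe mass $\mu_i$ at each active agent $i$. The total lost mass is

$$D=\sum_{i\text{ active}}\mu_id_i .$$

The *load* of an unripe gate is the mass lost at that gate. The *load* of a ripe exit outside $S$ is the mass of probes that visit it and are later lost. These quantities always refer to the current state of the algorithm.

> **Sweep**
>
> Set $\lambda=\Delta/(12KB)$, $\theta=\theta_0$, $U\equiv\theta_0$, $p\equiv1$ and $S=\emptyset$.
>
> For $h=K,K-1,\dots,1$, run a phase with threshold $\tau=2^h\lambda$:
>
> 1. While an unripe gate $v$ has load greater than $\tau\pi_v$, halve $p_v$ and add $v$ to $S$.
> 2. Repeat until $\theta=2^{1-h}$:
>    - (a) While a ripe exit $v\notin S$ has load greater than $\tau\pi_v$, add $v$ to $S$.
>    - (b) Increase $\theta$, raising each $U_v$ at rate $d_v$, until a state ripens, an agent becomes inactive, or $\theta=2^{1-h}$.
>
> Let $q$ stop exactly at the safe states. Return $\alpha=\alpha(q)$ and $y_i=\min(U_i,H)$.

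Phase $h$ has length $2^{-h}$, so $\int_{\theta_0}^1\tau\,d\theta=K\lambda$. Since $\theta_0<H$, we also have

$$y_i=\theta_0+\int_{\theta_0}^1\mathbf 1[i\text{ active}]\,d_i\,d\theta,\qquad Y=\theta_0+\int_{\theta_0}^1D\,d\theta.\tag{1}$$

### 3.3 Analysis

**Lemma 7.** *The following hold throughout the algorithm.*

*(a) $D$ never increases.*

*(b) Halving $p_v$ leaves at least half of the load of $v$, and does not decrease the load of any other gate.*

*(c) While $\theta$ increases, every unripe gate $v$ and every ripe exit $v\notin S$ has load at most $\tau\pi_v$.*

*Proof.* Making a state safe only saves probes, and making an agent inactive only removes probes. Neither event increases $D$ or the load of a gate.

Now couple the probes before and after a halving, using the same trajectory and the same uniform random number at each step. The new probe travels at least as far as the old one. If the new probe is lost, then so is the old one. This proves (a).

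The load of a gate $w$ is $p_w$ times the expected number of visits to $w$. By the coupling, a halving decreases none of these visit counts. This proves (b).

Step 1 establishes (c) for gates. No halving occurs later in the phase, so their loads do not increase. Step 2(a) establishes (c) for exits before each increase of $\theta$, and loads are constant during that increase. ∎

*Proof of Theorem 5.*

**Running time.** A gate is visited at most $1/\ell$ times in expectation. It is therefore halved only when

$$p_v>\ell\tau\pi_v\ge\frac{\ell\Delta}{12Kn}.$$

Hence there are polynomially many halvings. Each exit is bought at most once. Step 2(b) runs at most once per state plus once per phase.

The vectors $d$ and the loads come from linear systems whose entries have polynomial bit length. In particular, the load of an exit is the decrease in $D$ that buying it would cause. These systems depend on $U$ only through the sets of ripe states and active agents.

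It remains to bound the bit lengths of $U$ and $\theta$. Let $x_m>0$ be the length of the $m$th execution of Step 2(b), and let $d^{(m)}$ be its vector of rates. That execution ends with one of two kinds of equation. Either $\theta_0+\sum_{j\le m}x_j=2^{1-h}$, or $\theta_0+\sum_{j\le m}x_jd_v^{(j)}$ equals $r_v$ or $H$ for a state $v$ with $d^{(m)}_v>0$. These equations form a nonsingular triangular system of polynomial size. By Cramer's rule, all $x_m$ have polynomial bit length.

**Proof of (i).** Let $v$ be a terminal, or a gate that is never bought. Then $d_v=1$ until $v$ ripens, so $U_v=\theta$ until then. Since $r_v\le1$, the state $v$ is ripe at the end. Thus $q$ is a policy, and it differs from the default only on $S$.

Every safe state is ripe, so $U_v\ge r_v$ wherever $q$ stops. Any other state $v$ was never safe. At all times it satisfied $d_v\ge(Qd)_v$: equality holds at agents and exits, and at gates $d_v=p_v+(1-p_v)(Qd)_v$. The initial heights are constant, so integration gives $U_v\ge(QU)_v$ at the end.

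The final heights along the chain therefore form a bounded supermartingale until $q$ stops. Optional stopping gives $U_i\ge z_i(\alpha)$, which proves (i).

**Proof of (ii).** Fix an affordable $\beta$. Let $q^*$ and $T$ be given by Lemma 6. Run the chain from agent $i$ to a terminal, and let $Z$ be the state at which $q^*$ stops on this trajectory. The distribution of $Z$ does not depend on $\theta$, and $\mathbb E_i[r_Z]=z_i(\beta)$.

Fix a moment at which $\theta$ is increasing. Send a probe along the same trajectory, with coins independent of those of $q^*$. If the probe is lost, one of three things happens.

- *It is lost strictly before $q^*$ stops.* It is then lost at a gate where $q^*$ continued. This gate belongs to $T$.
- *It is still present when $q^*$ stops, and $Z$ is ripe.* The probe was not saved at $Z$, so $Z$ is a ripe exit outside $S$. Since $q^*$ stops there, $Z\in T$.
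- *It is still present when $q^*$ stops, and $Z$ is unripe.* By the strong Markov property, the probability that this happens and the probe is lost is at most $\mathbb E_i\big[d_Z\mathbf 1[Z\text{ unripe}]\big]$.

Let $e_i\ge0$ be the probability of being lost in one of the first two ways. These probes are counted in the loads of states of $T$. Lemma 7(c) gives

$$d_i\le\mathbb E_i\big[d_Z\mathbf 1[Z\text{ unripe}]\big]+e_i,\qquad\sum_{i\text{ active}}\mu_ie_i\le\tau\pi(T)\le6B\tau .\tag{2}$$

A state $v$ ripens once its height reaches $r_v$, so

$$\int_{\theta_0}^1d_v\mathbf 1[v\text{ unripe}]\,d\theta\le r_v .$$

Integrate the first inequality of (2) over the period in which $i$ is active. By (1),

$$y_i-z_i(\beta)\le\theta_0+\int_{\theta_0}^1\mathbf 1[i\text{ active}]\,e_i\,d\theta .$$

The right side is nonnegative, so it also bounds the positive part of the left side. Therefore

$$\sum_i\mu_i(y_i-z_i(\beta))^+\le\theta_0+6BK\lambda\le\frac\Delta2+\frac\Delta2=\Delta .$$

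**Proof of (iii).** Let $D_h$ be the value of $D$ when phase $h$ begins. By Lemma 7(b), every gate $v$ halved in this phase ends Step 1 with load greater than $\tau\pi_v/2$. Gate loads sum to at most $D\le D_h$. These gates therefore have total price at most $2D_h/\tau$.

Buying an exit $v$ decreases $D$ by its load, which exceeds $\tau\pi_v$. The exits bought in the phase thus have total price at most $D_h/\tau$. Summing over phases,

$$\pi(S)\le\frac3\lambda\sum_{h=1}^K2^{-h}D_h .$$

For the first phase, $2^{-K}D_K\le\theta_0$. For $h<K$, the preceding phase has length $2^{-h-1}$, and $D\ge D_h$ throughout it. Hence $2^{-h}D_h$ is at most twice the integral of $D$ over that phase. By (1), the sum is at most $2Y$. Lemma 6 now gives

$$c(\alpha)\le\pi(S)\le\frac{6Y}\lambda=\frac{72KBY}\Delta .\qquad∎$$

## 4 Budgeted Opinion Optimization

### 4.1 Budgeted Opinion Minimization

**Theorem 8.** *In polynomial time one can compute an intervention $\alpha$ with*

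$$f(\alpha)\le(1+\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad c(\alpha)=O\Big(\frac B\varepsilon\log\frac{2n}{\varepsilon\ell}\Big).$$

*Proof.* The case $s=0$ is trivial. Otherwise, since $z$ is linear in $s$, we may rescale so that $\max_is_i=1$. An agent with $s_i=1$ always has $z_i\ge\ell$. Thus $\omega=\mathrm{OPT}/n$ lies in $[\ell/n,1]$.

Apply Theorem 5 with uniform $\mu$ and $H=1$, once for each power of two $\Delta\in[\varepsilon\ell/(2n),1]$. By (i) and (ii), every run satisfies

$$f(\alpha)/n\le Y\le\omega+\Delta .$$

Keep the runs with $Y\le3\Delta/\varepsilon$, and return the one with smallest $f$. By (iii), every kept run costs at most $216KB/\varepsilon$, and $K=O(\log\frac{2n}{\varepsilon\ell})$.

Some run has $\varepsilon\omega/2<\Delta\le\varepsilon\omega$. It is kept, because $Y\le2\Delta/\varepsilon+\Delta\le3\Delta/\varepsilon$. Its value is at most $n(\omega+\Delta)\le(1+\varepsilon)\mathrm{OPT}$. ∎

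In the standard setting, with fixed $\varepsilon$ and $\ell\ge n^{-O(1)}$, the algorithm targets $O(k\log n)$ agents.

### 4.2 Budgeted Opinion Maximization

As noted in [1], replacing $s$ by $\mathbf 1-s$ replaces $z$ by $\mathbf 1-z$. This gives the following.

**Corollary 9.** *Let $\mathrm{MAX}$ be the largest sum attained by an affordable intervention. Within the time and cost of Theorem 8, one can compute $\alpha$ with*

$$n-f(\alpha)\le(1+\varepsilon)(n-\mathrm{MAX}).$$

*In particular, $f(\alpha)\ge(1-\varepsilon)\mathrm{MAX}$ whenever $\mathrm{MAX}\ge n/2$.*

## 5 Simultaneous Opinion Optimization

We now use the positive part in Theorem 5(ii). Fix a floor $\rho\in(0,1]$ and put $\Lambda=\log\frac{2n}{\varepsilon\rho}$. The *scales* are the numbers $\rho,2\rho,4\rho,\dots$ that are at most $1$. There are $\kappa\le\Lambda$ of them. Running times in this section are polynomial in the input size and $1/\varepsilon$.

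**Lemma 10.** *Let $R$ be a nonempty set of agents, and let $t,\gamma\in(0,1]$. One can compute an intervention $\alpha$ of cost $O\big(\frac B{\gamma\varepsilon}\log\frac2{\gamma\varepsilon t}\big)$ such that, for every affordable $\beta$, at most $\gamma|R|$ agents $i\in R$ satisfy*

$$z_i(\beta)\le2t\quad\text{and}\quad z_i(\alpha)>z_i(\beta)+\varepsilon t .\tag{3}$$

*Proof.* Apply Theorem 5 with $\mu$ uniform on $R$, $H=\min(1,3t)$ and $\Delta=\gamma\varepsilon t$. The cost bound follows from $Y\le3t$.

If $i$ satisfies (3), then $z_i(\beta)+\varepsilon t$ is at most each of $3t$, $z_i(\alpha)$ and $1$. By (i), $y_i-z_i(\beta)\ge\varepsilon t$. By (ii), this holds for at most a $\gamma$ fraction of $R$. ∎

### 5.1 Individual Targets

**Theorem 11.** *Given targets $t_i\in[\rho,1]$, one can compute an intervention $\alpha$ of cost $O(B\Lambda^3/\varepsilon^2)$ such that, for every affordable $\beta$,*

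$$\#\{i:z_i(\alpha)>(1+\varepsilon)t_i\}\le(1+\varepsilon)\,\#\{i:z_i(\beta)>t_i\}.$$

*If all targets are equal, the cost is $O(B\Lambda^2/\varepsilon^2)$.*

In particular, if budget $B$ suffices to meet every target, then $\alpha$ meets every target up to a factor $1+\varepsilon$.

*Proof.* Treat each scale $t$ separately, starting with $R=\{i:t\le t_i<2t\}$. In one *round*, apply Lemma 10 to $R$, and remove from $R$ the agents whose opinion under the resulting intervention is at most $(1+\varepsilon)t_i$. Perform $\lfloor\log n\rfloor+1$ rounds with $\gamma=1/2$, and then one round with $\gamma=\varepsilon/2$. Stop early if $R$ becomes empty.

Fix an affordable $\beta$, and let $m$ be the number of agents of this scale with $z_i(\beta)>t_i$. Every other agent that survives a round satisfies (3) for that round's intervention. A round therefore leaves at most $m+\gamma|R|$ agents.

After the rounds with $\gamma=1/2$, we have $|R|<2m+1$, and so $|R|\le2m$. After the last round, $|R|\le(1+\varepsilon)m$.

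Merge the interventions of all rounds and scales by Lemma 4. Every removed agent still has opinion at most $(1+\varepsilon)t_i$, so summing over scales gives the inequality. Each occupied scale costs $O(B\Lambda^2/\varepsilon+B\Lambda/\varepsilon^2)$. There are at most $\Lambda$ occupied scales, and only one if the targets are equal. ∎

### 5.2 One Intervention for Many Objectives

Let $N(\alpha,t)=\#\{i:z_i(\alpha)>t\}$.

**Theorem 12.** *One can compute a single intervention $\alpha$ of cost $O(B\Lambda^3/\varepsilon^3)$ such that, for every affordable $\beta$:*

*(a) $z_i(\alpha)\le(1+\varepsilon)\max(z_i(\beta),\rho)$ for all but at most $\varepsilon n$ agents $i$;*

*(b) $N(\alpha,(1+\varepsilon)t)\le(1+\varepsilon)N(\beta,t)$ for every $t\ge\rho$.*

The exceptional agents in (a) may depend on $\beta$. Part (b) controls every quantile. For example, if an affordable intervention leaves fewer than $n/(2+2\varepsilon)$ agents above some $t\ge\rho$, then the median under $\alpha$ is at most $(1+\varepsilon)t$.

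*Proof.* We compute two families of interventions, and let $\alpha$ be their merge under Lemma 4.

For (a), apply Lemma 10 at every scale, with $R$ the whole population and $\gamma=\varepsilon/\kappa$. The total cost is $O(B\Lambda^3/\varepsilon^2)$.

Suppose agent $i$ violates (a). Choose the scale $t$ with $t\le\max(z_i(\beta),\rho)<2t$. Merging raises no opinion, so $i$ satisfies (3) for the intervention of scale $t$. Each of the $\kappa$ scales has at most $\varepsilon n/\kappa$ such agents.

For (b), put $\delta=\varepsilon/3$. Consider the $O(\Lambda/\varepsilon)$ distinct thresholds $\min(1,\rho(1+\delta)^j)$, for $j\ge0$. For each of them, apply Theorem 11 with accuracy $\delta$ and all targets equal to that threshold. The total cost is $O(B\Lambda^3/\varepsilon^3)$.

Given $t\in[\rho,1]$, choose a threshold $t'\in[t,(1+\delta)t]$. Since $(1+\delta)^2\le1+\varepsilon$,

$$N(\alpha,(1+\varepsilon)t)\le N(\alpha,(1+\delta)t')\le(1+\delta)N(\beta,t')\le(1+\varepsilon)N(\beta,t).$$

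For $t>1$, both sides of (b) are zero. ∎

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples include every $p$-norm, the maximum, and the sum $\mathrm{Top}_r$ of the $r$ largest absolute values.

**Corollary 13.** *One can compute a single intervention $\alpha$ of cost $O(B\varepsilon^{-3}\log^3\frac{2n}{\varepsilon\ell})$ such that*

$$\|z(\alpha)\|\le(1+\varepsilon)\|z(\beta)\|$$

*for every symmetric norm and every affordable $\beta$.*

*Proof.* As before, assume $\max_is_i=1$. Apply Theorem 12 with $\rho=\varepsilon\ell/n$. We have $\mathrm{Top}_r(z(\alpha))=\int_0^\infty\min(r,N(\alpha,t))\,dt$. Substituting $(1+\varepsilon)t$ for $t$ and using (b) gives

$$\mathrm{Top}_r(z(\alpha))\le(1+\varepsilon)\big(r\rho+(1+\varepsilon)\mathrm{Top}_r(z(\beta))\big)\le(1+\varepsilon)^2\,\mathrm{Top}_r(z(\beta)+\rho\mathbf 1).$$

Ky Fan's dominance theorem [6] states that if $\mathrm{Top}_r(x)\le\mathrm{Top}_r(x')$ for all $r$, then $\|x\|\le\|x'\|$ for every symmetric norm. Hence $\|z(\alpha)\|\le(1+\varepsilon)^2\|z(\beta)+\rho\mathbf 1\|$.

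Some coordinate of $z(\beta)$ is at least $\ell$. Thus, for a standard basis vector $\mathbf e$,

$$\|\rho\mathbf 1\|\le\rho n\|\mathbf e\|=\varepsilon\ell\|\mathbf e\|\le\varepsilon\|z(\beta)\|.$$

This proves the claim with factor $(1+\varepsilon)^3$. Run the argument with $\varepsilon/7$ in place of $\varepsilon$. ∎

## 6 The Need for a Larger Budget

The logarithmic factor in Theorem 8 cannot be replaced by a constant, even if we accept a far worse approximation.

**Theorem 14.** *Assume the Unique Games Conjecture and P ≠ NP. Fix $C\ge1$ and $\eta\in(0,1)$. In the standard setting with range $[\ell,1]$ and $\ell\ge1/n$, no polynomial-time algorithm always changes at most $Ck$ agents and achieves $f(\alpha)\le n^{1-\eta}\,\mathrm{OPT}$.*

*Proof.* We use Lee's bicriteria hardness of shortest path interdiction [12, Theorem 1.3(3)]. Under the Unique Games Conjecture, for every constant $C$ there are arbitrarily large constants $L$ for which the following task is NP-hard. The input is an undirected graph with vertices $x,x'$, in which deleting some $k$ other vertices makes the distance between $x$ and $x'$ at least $L$. The task is to delete at most $Ck$ other vertices so that this distance is at least $L/C$.

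We may assume that the graph is connected. We may also assume that $k$ is known, by trying all values and keeping the smallest successful deletion. Enlarge $C$ so that $C\ge4/\eta$, and take $L>8/\eta$.

*Construction.* Suppose the graph has $h$ vertices. Put

$$M=\lceil Ch\rceil+4,\qquad m=h+2M,\qquad W=m^{L-1},\qquad\ell=1/W .$$

- Replace $x$ by $M$ *sources*, each adjacent to all neighbors of $x$. They have innate opinion $1$ and resistance $1$.
- Replace $x'$ in the same way by $M$ *centers*, and give each center $W$ private leaves. Centers and leaves have innate opinion $0$ and resistance $\ell$.
- The remaining *inner* vertices have innate opinion $0$ and resistance $1-1/m$.

At most $m$ agents are not private leaves, and $W\le n\le m^L$.

*The optimum is small.* Give resistance $1$ to the $k$ promised vertices. To reach a source, a walk from a leaf must avoid them. It must therefore survive at least $L-1$ visits to inner vertices. Every leaf has opinion at most $m^{-(L-1)}$, and $\mathrm{OPT}\le m+M\le2m$.

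*A short path forces a large sum.* Let $\alpha$ change at most $Ck<M$ agents. Then some source is unchanged, and so is some center together with all its leaves. Suppose that deleting the changed inner vertices leaves an $x$–$x'$ path of length less than $L/C$.

An unchanged inner vertex has at least $m^{-2}$ times the opinion of any neighbor. Following the path from the unchanged source, we find a neighbor of the unchanged center with opinion $\zeta\ge m^{-2L/C}$.

Let that center have opinion $w$ and have $g\le m-2$ inner neighbors. Its leaves have opinion $(1-\ell)w$, so

$$(W+g)\,w\ge(1-\ell)\big(W(1-\ell)w+\zeta\big).$$

Since $W-W(1-\ell)^2\le2$, we get $w\ge\zeta/(2m)$. The leaves alone then contribute at least $W\zeta/(4m)$. As $m\ge8$,

$$\frac{f(\alpha)}{\mathrm{OPT}}\ge\frac{m^{L-3-2L/C}}8\ge m^{L-4-2L/C}>m^{(1-\eta)L}\ge n^{1-\eta}.$$

Consequently, the inner vertices changed by an algorithm with the stated guarantee would solve Lee's problem. ∎

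For Theorem 12(b), a logarithmic factor is needed regardless of running time.

**Example 15.** Use the standard setting with range $[0.001,1]$ and $k=1$. Take $J\ge3$ disjoint stars, where star $j$ has $4^j$ agents. Its center has innate opinion $8^{-j}$ and resistance $1$. Its leaves have innate opinion $0$ and resistance $1/2$. Let $\rho=n^{-2}$.

Fix $j$ and put $t=8^{-j}/5$, so that $t\ge\rho$. Lowering the resistance of center $j$ to $0.001$ brings its whole star below $t$. Only the earlier stars then remain above $t$, and they contain fewer than $4^j/3$ agents. If star $j$ is untouched, all of its $4^j$ agents are above $2t$. An intervention satisfying Theorem 12(b) must therefore touch all $J=\Theta(\log n)$ stars.

## 7 Related Work

**Susceptibility to Persuasion.** The model, both budgets, and the question of approximability come from Abebe et al. [1]. Chan, Liang and Sozio [4] showed that the unbudgeted objective is not convex, contrary to a claim in [1], and solved that problem by local search; see also [2]. We do not use the convexity claim. Chan and Lee [3] proved NP-hardness under an $L_1$ budget, and Marumo et al. [14] studied a projected gradient method for norm budgets. Ristache, Spaeh and Tsourakakis [16] proved that median maximization is inapproximable when the budget is strict. Theorem 12 is compatible with this because it relaxes the budget, the rank and the threshold. Theologis et al. [17] consider changes of resistance when innate opinions are uncertain.

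**Optimization on Random Walks.** Gionis, Terzi and Tsaparas [8] use absorbing walks to show that fixing expressed opinions gives a submodular problem. The closest algorithm to ours is the threshold method of Désir, Goyal, Segev and Ye [5] for assortment optimization under Markov chain choice; see also Udwani [18]. In our terms, their problem has exits but no gates, and they secure a constant fraction of the optimal gain within the budget. Such a guarantee gives no relative bound on the opinion that remains.

**Ideas behind the Sweep.** Writing a stopping value as an integral of probabilities is in the spirit of Whittle's retirement parameter [19]. Step 1, in which a gate absorbs a bounded mass and passes on the rest, adapts the divisible sandpile of Levine and Peres [13]. Step 2(a) is a threshold covering rule, as in [5]. Our contribution is to combine these in one monotone process with a falling threshold, and to prove the comparison (2) for it.

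**Simultaneous Approximation.** Approximating many objectives through sorted vectors and majorization goes back to Kumar and Kleinberg [11] and Goel and Meyerson [9]. Corollary 13 follows their approach. Theorem 12(a) resembles approximate stability in committee selection [10], where no cheap alternative is preferred by many voters.

## 8 Conclusion

For fixed accuracy and resistances at least $n^{-O(1)}$, a logarithmic increase in the budget permits near-optimal opinion minimization on every network. Under the Unique Games Conjecture and P ≠ NP, a constant increase does not permit even an $n^{1-\eta}$-approximation. With a polylogarithmic increase, one intervention serves all symmetric norms together.

Several questions remain. For the sum, we have not determined where the necessary factor lies between superconstant and logarithmic. For Theorem 12, with fixed $\varepsilon$ and $\rho=n^{-2}$, the gap is between $\log n$ and $\log^3n$. Finally, our algorithm solves many linear systems, and a nearly linear time version would make it usable on large networks.
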